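# Irreducible Duality Gaps in Nonconvex Risk-Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogerias and Pougkakiotis asserted strong Lagrangian duality for nonconvex risk-constrained learning under nonatomicity, decomposability and Slater's condition. Their later work exhibits a gap for the conditional value-at-risk (CVaR). For law-invariant risk measures, we determine how much of the assertion can be recovered by changing the dual while keeping the model. With two or more constraints there is a dichotomy. If all constraint risks are quasiconvex under mixtures of distributions, a penalty with an explicit weight is exact. Otherwise, some strictly feasible problem has optimal value one, while no Lagrangian, augmented Lagrangian or continuous penalty certifies more than zero. Among coherent risk measures, only expectiles fall on the positive side, which excludes both the CVaR and the mean-absolute deviation (MAD). With a single coherent constraint the boundary is different, and we determine it together with sharp rates for the augmented Lagrangian.

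## I. Introduction

Requirements such as fairness, robustness and safety are often imposed on a predictor as statistical constraints. The resulting problems are usually nonconvex and are usually attacked through a dual, which moves the constraints into the objective. This is justified only when the dual and the primal have the same value.

For constraints in expectation, Chamon et al. [3] derived this equality from Lyapunov's convexity theorem. Kalogerias and Pougkakiotis [1] weakened the hypotheses to nonatomic features, a decomposable policy space and Slater's condition. They also introduced a two-step model, in which an inner risk acts on the label given the features and an outer risk acts on the features. Their Theorem 3 asserts strong duality under the same hypotheses for all real-valued, convex, lower semicontinuous and positively homogeneous outer risks on $\mathcal L_1$, including the CVaR and the MAD.

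That assertion rests on an early version of [2] and does not hold as stated. The 2026 revision of [2], which is to our knowledge the state of the art, gives a mean-CVaR program with a positive Lagrangian gap. It restores duality in a different model, where the loss is averaged over an additional, conditionally nonatomic observation before the risk is applied. Related recent progress for constraints in expectation appears in [4].

The standard remedy for a nonconvex gap is instead to keep the model and strengthen the dual, using an augmented Lagrangian [5] or an exact penalty [6]. Augmented Lagrangians were brought to constrained learning in [8]. Such duals succeed when the optimal value is suitably stable under changes of the constraint levels [5]–[7]. We ask for which risk measures the hypotheses of [1] imply this stability, and answer the question under law invariance.

First, if the constraint risks are quasiconvex under mixtures, we prove exact duality with an explicit penalty weight, whatever the objective risk (Theorem 1). Second, if there are at least two constraints and any one of their risks lacks this property, we construct a gap that none of these duals can close (Theorem 2). Third, for coherent risks we obtain sharp rates (Theorems 3 and 4), and find that one constraint behaves differently from two. A single CVaR constraint can defeat every such dual. A single coherent MAD constraint cannot, but it can once one expectation constraint is added.

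The behavior of risk measures under mixtures has its own literature. Weber [9] and Delbaen et al. [10] singled out expectiles through convexity properties of sets of distributions, and the same class arises in conformal risk control [11]. Proposition 1 is a version of those characterizations, proved here in the form we need. Křetínský and Meggendorfer [12] used CVaR constraints to force discrete choices in Markov decision processes. Our counterexample exploits the same kind of nonconvexity for an arbitrary risk measure.

***Notation:*** We write $t_\pm=\max\{\pm t,0\}$ and, for $\beta\ge1$,
$$\kappa_\beta(t)=\beta t_+-t_-.$$
The indicator of a set $A$ is $1_A$, the all-ones vector is $\mathbf 1$, and $\mathsf W$ is the 1-Wasserstein distance between laws on $\mathbb R$. A norm without subscript is Euclidean.

## II. Generalized Duality in Risk-Constrained Learning

For $i=0,\dots,m$, let $(\boldsymbol X_i,Y_i)$ be a feature–label pair with feature marginal $P_i$, and let $\ell_i\ge0$ be a loss. The inner risk mappings of [1] obey a substitution rule. Hence the posterior risk of a policy $f$ has the form
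$$Z_i^f=\widehat\rho_i\big(\ell_i(f(\boldsymbol X_i),Y_i)\mid \boldsymbol X_i\big)=F_i(f(\boldsymbol X_i),\boldsymbol X_i).$$
With $R_i(f)=\rho_i(Z_i^f)$, the learning problem is
$$\boxed{\ \mathsf P^*=\inf_{f\in\mathcal F}\ R_0(f)\quad\text{subject to}\quad R_i(f)\le c_i,\quad i=1,\dots,m.\ }\tag{RCL}$$

> **Assumption 1.**
> 1. $P_0$ is nonatomic and $P_i\ll P_0$ for all $i$.
> 2. $\mathcal F$ is decomposable: $f1_A+g1_{A^c}\in\mathcal F$ for all $f,g\in\mathcal F$ and Borel $A$.
> 3. Every $Z_i^f$ is nonnegative and integrable.
> 4. Slater's condition holds with margin $\xi>0$: some $f_s\in\mathcal F$ has $R_i(f_s)\le c_i-\xi$ for all $i\ge1$.

> **Assumption 2.** Each outer risk is real-valued, convex, lower semicontinuous and positively homogeneous on $\mathcal L_1$. It is also law-invariant and normalized by $\rho(1)=1$.

**Remark 1.** Beyond the hypotheses of [1], we require law invariance, normalization and $Z_i^f\ge0$. The first two hold for the CVaR and the MAD. The third holds for every inner mapping listed in [1].

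Assumption 2 is in force throughout, and an *instance* is a problem (RCL) satisfying Assumption 1. In all our examples, $Y_i=X_i\in[0,1]$, the inner mappings are conditional expectations, and $\mathcal F$ consists of all Borel maps into a stated action set. Thus $F_i=\ell_i$. Marginals are uniform unless specified, and unused constraints have zero loss and level one.

Each outer risk has a representation $\rho(Z)=\max_{\zeta\in\mathbb A}\mathbb E[\zeta Z]$ with a bounded envelope $\mathbb A\subset\mathcal L_\infty$. Put $L(\rho)=\sup_{\zeta\in\mathbb A}\|\zeta\|_\infty\ge1$ and $L_i=L(\rho_i)$. Viewing $\rho$ also as a function of laws, we have
$$|\rho(\mu)-\rho(\nu)|\le L(\rho)\,\mathsf W(\mu,\nu),\tag{1}$$
as well as the standard Jensen inequality
$$\rho(\mathbb E[Z\mid\mathscr G])\le\rho(Z).\tag{2}$$
To see (2), average conditionally independent copies of $Z$ given $\mathscr G$, and use convexity and (1). In particular, $\rho(Z)\ge\mathbb EZ$ for $Z\ge0$.

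The perturbation function of an instance is
$$v(\boldsymbol u)=\inf\{R_0(f): f\in\mathcal F,\ R_i(f)\le c_i+u_i,\ i=1,\dots,m\}.$$
A *coupling* is any $\psi:\mathbb R^m\to\mathbb R$ that vanishes and is continuous at the origin. Each coupling gives a lower bound
$$\mathsf D(\psi)=\inf_{\boldsymbol u}\{v(\boldsymbol u)+\psi(\boldsymbol u)\}\le\mathsf P^*.$$
Linear couplings give the Lagrangian dual, and $K\max_i(u_i)_+$ gives a penalty method. The augmented Lagrangian dual with parameter $r>0$ has value
$$\mathsf D_r=\sup_{\boldsymbol\lambda}\inf_{\boldsymbol u}\Big\{v(\boldsymbol u)+\langle\boldsymbol\lambda,\boldsymbol u\rangle+\frac r2\|\boldsymbol u\|^2\Big\}.$$
We call $\mathsf P^*-\sup_\psi\mathsf D(\psi)$, with the supremum over all couplings, the *irreducible gap*.

For $\boldsymbol d\in\mathbb R^m$ and $s,t>0$, averaging over the points $s\boldsymbol d$ and $-t\boldsymbol d$ with weights proportional to $t$ and $s$ cancels the multiplier. Therefore
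$$\mathsf D_r\le\frac{t\,v(s\boldsymbol d)+s\,v(-t\boldsymbol d)}{s+t}+\frac r2\,st\,\|\boldsymbol d\|^2.\tag{3}$$

Finally, Lyapunov's theorem [14] states that the range of a finite nonatomic $\mathbb R^n$-valued measure is convex. It has the following familiar consequence.

> **Lemma 1.** Let $f_1,\dots,f_n\in\mathcal F$, let $p$ be a probability vector, and let $\mu_{ij}$ be the law of $Z_i^{f_j}$. For every $\varepsilon>0$, some $g\in\mathcal F$ satisfies $|R_i(g)-\rho_i(\sum_jp_j\mu_{ij})|\le\varepsilon$ for $i=0,\dots,m$.

*Proof.* Choose a finite partition of the feature space such that each $Z_i^{f_j}$ is within $\varepsilon'$ in $\mathcal L_1(P_i)$ of a function constant on its cells. By Lyapunov's theorem, each cell $C$ splits into parts $C_1,\dots,C_n$ with $P_i(C_j)=p_jP_i(C)$ for all $i,j$. Let $g=f_j$ on every $C_j$. Then $g\in\mathcal F$, and the law of $Z_i^g$ is within $\mathsf W$-distance $(n+1)\varepsilon'$ of $\sum_jp_j\mu_{ij}$. Now apply (1). ∎

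## III. A Dichotomy for Nonconvex Risk Constraints

We call $\rho$ *mixture-quasiconvex* if
$$\rho((1-\theta)\mu+\theta\nu)\le\max\{\rho(\mu),\rho(\nu)\}$$
for all $\theta\in[0,1]$ and all laws $\mu,\nu$ on $\mathbb R_+$ with finite mean. The following risks have this property and satisfy Assumption 2.

- The *expectile* $e_\beta(Z)$, for $\beta\ge1$, is the root $t$ of $\mathbb E\kappa_\beta(Z-t)=0$. It is coherent [13], and $e_1=\mathbb E$. The inequality $e_\beta(Z)\le c$ is equivalent to $\mathbb E\kappa_\beta(Z-c)\le0$, which is linear in the law.
- The Luxemburg norm $\inf\{t>0:\mathbb E\Phi(|Z|/t)\le1\}$ qualifies for the same reason, when $\Phi$ is convex, nondecreasing and Lipschitz with $\Phi(0)=0$ and $\Phi(1)=1$.
- Finite maxima of these risks also qualify.

Quasiconvexity says only that mixing with a strictly feasible policy does not worsen a violation. Duality requires that it remove the violation at a definite rate. The next lemma shows that a bounded envelope supplies this rate automatically.

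> **Lemma 2.** Let $\rho$ be mixture-quasiconvex, $L=L(\rho)$ and $c>0$. Let $\mu_1,\dots,\mu_n$ be laws on $\mathbb R_+$ with finite means, and let $p$ be a probability vector. Then
> $$\sum_jp_j\kappa_L(\rho(\mu_j)-c)<0\quad\Longrightarrow\quad\rho\Big(\sum_jp_j\mu_j\Big)<c.$$

*Proof.* It suffices to prove the version with both inequalities weak, and apply it at a slightly smaller level $c$.

Consider first two laws with $\rho(\mu)=c+u$ and $\rho(\nu)=c-s$, where $u,s>0$. Suppose that $(1-\theta)Lu\le\theta s$. We claim that $\rho((1-\theta)\mu+\theta\nu)\le c$. By continuity in $\theta$, we may assume $(1-\theta)Lu<\theta s$.

The idea is to move the excess risk of $\mu$ onto a rare event and attach that event to $\nu$. Let $Z\sim\mu$ and $t=c/(c+u)$. Let $\mu'$ be the law of $tZ$, and let $\mu_\varepsilon$ be the law of $(t+(1-t)/\varepsilon)Z$. Then $\rho(\mu')=c$ and
$$\lim_{\varepsilon\downarrow0}\varepsilon\,\mathrm{mean}(\mu_\varepsilon)=(1-t)\mathbb EZ\le(1-t)\rho(Z)=u.$$
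The law $(1-\varepsilon)\mu'+\varepsilon\mu_\varepsilon$ is that of $Z$ times an independent factor of mean one. Hence (2) gives
$$\rho((1-\theta)\mu+\theta\nu)\le\rho\big((1-\theta)(1-\varepsilon)\mu'+(1-\theta)\varepsilon\mu_\varepsilon+\theta\nu\big).$$
The law on the right is a mixture of $\mu'$ and
$$\nu_\varepsilon=(1-\pi)\nu+\pi\mu_\varepsilon,\qquad \pi=\frac{(1-\theta)\varepsilon}{\theta+(1-\theta)\varepsilon}.$$
Since $\mathsf W(\nu,\nu_\varepsilon)\le\pi\,(\mathrm{mean}(\nu)+\mathrm{mean}(\mu_\varepsilon))$, inequality (1) yields
$$\limsup_{\varepsilon\downarrow0}\rho(\nu_\varepsilon)\le c-s+\frac{1-\theta}{\theta}Lu<c.$$
Mixture-quasiconvexity now proves the claim.

For general $n$, put $k_j=\kappa_L(\rho(\mu_j)-c)$, and consider the polytope of probability vectors with $\sum_jp_jk_j\le0$. Each vertex is either a unit vector with $k_j\le0$, or is supported on two indices with $k_j>0>k_l$. By the claim, each vertex gives a law of risk at most $c$. By mixture-quasiconvexity, so does every point of the polytope. ∎

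We can now state the positive half of the dichotomy.

> **Theorem 1.** Suppose that $\rho_1,\dots,\rho_m$ are mixture-quasiconvex, and put $L=\max_{i\ge1}L_i$. Every instance has the following properties.
>
> (a) Let $\Delta=2R_0(f_s)$, or $\Delta=1$ if all $Z_0^f$ take values in $[0,1]$. With $K=L_0L\Delta/\xi$,
> $$\mathsf P^*=\inf_{f\in\mathcal F}\Big\{R_0(f)+K\max_{i\ge1}(R_i(f)-c_i)_+\Big\},\qquad \mathsf P^*-\mathsf D_r\le\frac{K^2}{2r}.$$
>
> (b) If $\rho_0=\mathbb E$, there are multipliers $\lambda_i\ge0$ such that
> $$\mathsf P^*=\inf_{f\in\mathcal F}\Big\{R_0(f)+\sum_{i\ge1}\lambda_i\kappa_{L_i}(R_i(f)-c_i)\Big\}.$$
> Moreover, $\mathsf P^*-\mathsf D_r\le(L-1)^2R_0(f_s)^2/(8\xi^2r)$.

*Proof.* Slater's condition gives $c_i>0$, so Lemma 2 applies to each constraint.

(a) Fix $f$ and let $u=\max_i(R_i(f)-c_i)_+$. We show that $\mathsf P^*\le R_0(f)+Ku$. Since $f_s$ is feasible, we may assume $R_0(f)\le R_0(f_s)$. The laws of $Z_0^f$ and $Z_0^{f_s}$ are then within $\mathsf W$-distance $\Delta$.

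Take $\theta\in(Lu/(\xi+Lu),1]$, and mix the laws associated with $f$ and $f_s$ with weights $1-\theta$ and $\theta$. Since $(1-\theta)Lu-\theta\xi<0$, Lemma 2 shows that the mixed laws satisfy all constraints strictly. Lemma 1 and (1) then give
$$\mathsf P^*\le R_0(f)+L_0\Delta\theta.$$
Letting $\theta$ decrease to $Lu/(\xi+Lu)\le Lu/\xi$ proves the desired inequality. The penalty vanishes on feasible policies, so the identity follows. The bound on $\mathsf D_r$ follows from $K\|\boldsymbol u\|\le K^2/(2r)+r\|\boldsymbol u\|^2/2$.

(b) Over finitely supported probability distributions $p$ on $\mathcal F$, consider the convex program
$$\text{minimize }\sum_fp_fR_0(f)\quad\text{subject to}\quad\sum_fp_f\kappa_{L_i}(R_i(f)-c_i)\le0,\quad i\ge1.$$
By Lemmas 1 and 2, each strictly feasible $p$ has objective at least $\mathsf P^*$. Mixing with the point mass at $f_s$ extends this to every feasible $p$. Point masses at feasible policies show that the value is exactly $\mathsf P^*$.

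This convex program satisfies Slater's condition, so it has optimal multipliers, and these give the stated identity. Evaluating at $f_s$ shows that $\xi\sum_i\lambda_i\le R_0(f_s)$. The bound on $\mathsf D_r$ now follows by summing the inequalities
$$\lambda_i\kappa_{L_i}(u_i)\le\lambda_i\frac{L_i+1}{2}u_i+\frac r2u_i^2+\frac{\lambda_i^2(L_i-1)^2}{8r}.\qquad∎$$

When all outer risks are expectations, $\kappa_{L_i}$ is the identity, and part (b) is the risk-neutral theorem of [1]. Our main lower bound shows that the hypothesis of Theorem 1 cannot be weakened for any choice of risks once $m\ge2$.

> **Theorem 2.** Let $m\ge2$, and suppose that at least one of $\rho_1,\dots,\rho_m$ is not mixture-quasiconvex. Then the following instances exist, with a common Slater margin and a common bound on the losses.
>
> (a) An instance with $\mathsf P^*=1$ and $\mathsf D(\psi)\le0$ for every coupling $\psi$.
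>
> (b) For any function $\eta$ with $\eta(r)\to0$ as $r\to\infty$, an instance with $\mathsf P^*-\mathsf D_r\ge\eta(r)$ for all large $r$. Its action set is compact and its losses are continuous in the action.
>
> (c) For any $r\ge1$, an instance with only two actions and $\mathsf P^*-\mathsf D_r\ge1/2$.

*Proof.* Say that $\rho_1$ is not mixture-quasiconvex. We build a feasible policy from which every small departure violates one of the first two constraints, although a distant policy satisfies both strictly.

*Step 1: a law whose risk rises on the way to a safer law.* By (1), quasiconvexity fails for laws on some finite set $\{y_1,\dots,y_n\}\subset\mathbb R_+$. The function $H(p)=\rho_1(\sum_jp_j\delta_{y_j})$ is Lipschitz on the simplex. Thus there are $p^0,p^1$ in its relative interior and $\theta_0\in(0,1)$ such that $k(\theta)=H((1-\theta)p^0+\theta p^1)$ satisfies
$$k(\theta_0)>\max\{k(0),k(1)\}.$$
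By the theorems of Rademacher and Fubini, after a small translation of the segment we may assume that $H$ is differentiable, within the affine hull of the simplex, at almost every point of the segment.

Let $\theta_1$ be the last point of $[0,\theta_0]$ at which $k\le\max\{k(0),k(1)\}$. On $(\theta_1,\theta_0)$ we have $k>k(1)$, and $k'$ has positive integral there. Hence the segment contains a differentiability point $p$, with gradient $g$, such that
$$c_1:=H(p)>H(p^1),\qquad 2\gamma:=\langle g,p^1-p\rangle>0.$$

*Step 2: linearizing the second risk.* Let $P$ be uniform on $[0,1]$. Mazur's theorem [15] states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Apply it to the restriction of $\rho_2$ to $C[0,1]$, obtaining a differentiability point $B$ with $1\le B\le2$.

Any two subgradients of $\rho_2$ at $B$ in $\mathcal L_\infty(P)$ agree against all continuous functions, and so coincide. The unique subgradient $\zeta$ is therefore the Gâteaux derivative on all of $\mathcal L_1(P)$. It satisfies $\|\zeta\|_\infty\le L_2$, and it is nonzero because $\mathbb E[\zeta B]=\rho_2(B)\ge1$. Set
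$$c_2=\rho_2(B),\qquad \sigma=\operatorname{sign}\zeta,\qquad T=\{\zeta\ne0\},\qquad dQ=\frac{|\zeta|}{\|\zeta\|_1}\,dP.$$

Since $Q$ is nonatomic, there are Borel maps $J,J':[0,1]\to\{1,\dots,n\}$ with laws $p$ and $p^1$ under $Q$. Put $\Gamma=g_{J'}-g_J$, so that $\mathbb E_Q\Gamma=2\gamma$.

Replacing $J$ by $J'$ on a set $A$ changes its law to a vector $p_A$ with
$$\|p_A-p\|_1\le2Q(A),\qquad\langle g,p_A-p\rangle=\mathbb E_Q[\Gamma1_A].$$
By differentiability at $p$, there is $\tau>0$ such that
$$H(p_A)\ge c_1+\mathbb E_Q[\Gamma1_A]-\frac\gamma2Q(A)\qquad\text{whenever }Q(A)\le\tau.\tag{4}$$

*Step 3: the instance.* Let $\phi:[0,1]\to[0,1]$ be any Borel function with $\phi(0)=1$. Take $P_0=P_2=P$ and $P_1=Q$, the action set $[0,1]\cup\{2\}$, and the following losses, where $M=L_2/(\tau\|\zeta\|_1)$.

| Action | $\ell_0$ | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| $z\in[0,1]$ | $\phi(z)1_T/\rho_0(1_T)$ | $y_J$ | $B+\varepsilon\sigma z$ |
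| $2$ | $M1_T$ | $y_{J'}$ | $B+\varepsilon\sigma(\gamma-\Gamma)$ |

The derivative of $\rho_2$ at $B$ in the direction $\sigma(\gamma-\Gamma)$ equals $-\gamma\|\zeta\|_1<0$. We can therefore fix $\varepsilon\in(0,1/L_2]$ so small that $\ell_2\ge0$ and the policy $f_s\equiv2$ has $R_2(f_s)<c_2$. Also $R_1(f_s)=H(p^1)<c_1$. Thus Assumption 1 holds, with a margin $\xi$ and a loss bound independent of $\phi$.

*Step 4: the primal value.* The policy $f\equiv0$ is feasible and has objective $1$. Let $f$ be any feasible policy, and put $A=\{f=2\}$. The subgradient inequality for the second constraint gives
$$0\ge R_2(f)-c_2\ge\varepsilon\|\zeta\|_1\,\mathbb E_Q\big[(\gamma-\Gamma)1_A+f1_{A^c}\big].$$
If $Q(A)\le\tau$, combining this with (4) and the first constraint yields
$$0\ge R_1(f)-c_1\ge\frac\gamma2Q(A)+\mathbb E_Q[f1_{A^c}].$$
Then $f=0$ almost everywhere on $T$, so $R_0(f)=1$. If instead $Q(A)>\tau$, then
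$$R_0(f)\ge\mathbb EZ_0^f\ge M\,P(A\cap T)\ge M\,Q(A)\|\zeta\|_1/L_2>1.$$
Hence $\mathsf P^*=1$.

*Step 5: the dual values.* For $z\in(0,1]$, the policy $f\equiv z$ has $R_0=\phi(z)$, $R_1=c_1$ and $R_2\le c_2+z$. Thus $v(z\mathbf 1)\le\phi(z)$. Also $v(-\xi\mathbf 1)\le R_0(f_s)$. By (3), there is a constant $C$, independent of $\phi$, such that
$$\mathsf D_r\le\phi(z)+Crz\qquad(r\ge1,\ 0<z\le1).\tag{5}$$

For (a), take $\phi=1_{\{0\}}$. Then $\mathsf D(\psi)\le\psi(z\mathbf 1)$, which tends to zero as $z\downarrow0$.

For (b), the function $z\mapsto\eta(z^{-1/2})+C\sqrt z$ tends to zero as $z\downarrow0$. Choose a continuous $\phi$ such that $1-\phi$ dominates it near zero, and apply (5) with $z=r^{-2}$.

For (c), take $\phi=1_{\{0\}}$ and keep only the actions $2$ and $z$, where $0<z\le\min\{1,1/(2Cr)\}$. Removing actions cannot decrease $\mathsf P^*$, and (5) remains valid. ∎

> **Corollary 1.** For $m\ge2$ and fixed $\rho_0,\dots,\rho_m$, the following are equivalent.
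> 1. Every instance has zero irreducible gap.
> 2. In every instance, the penalty $K\max_i(u_i)_+$ is exact for some finite $K$.
> 3. Each of $\rho_1,\dots,\rho_m$ is mixture-quasiconvex.

**Remark 2.** Discontinuous losses are allowed in [1], but Theorem 2(a) does not depend on them. Deleting the action $0$ leaves losses that are continuous in the action, and an irreducible gap of at least one. If $\rho_2=\mathbb E$, then $\zeta=1$ and all feature marginals coincide.

## IV. The Coherent Case

We now consider translation-equivariant risks, for which $\rho(Z+t)=\rho(Z)+t$. Such a risk is *coherent* if it is also monotone, in which case its envelope consists of probability densities.

Write $h(s)=\rho(1_A)$ for an event $A$ of probability $s$. For coherent $\rho$,
$$\lim_{s\downarrow0}h(s)/s=L(\rho).\tag{6}$$
Indeed, $h(s)\le L(\rho)s$, and $A$ may be placed where some density in the envelope is close to $L(\rho)$.

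For translation-equivariant $\rho$, conditioning on the event $\{Z>0\}$ in (2) shows the following. If $\rho(Z)\le0$ and $s=\Pr(Z>0)\in(0,1)$, then
$$\frac{h(s)}s\,\mathbb EZ_+\le\frac{1-h(s)}{1-s}\,\mathbb EZ_-.\tag{7}$$

> **Proposition 1.** (a) A translation-equivariant $\rho$ is mixture-quasiconvex if and only if it is an expectile. In that case $\rho=e_{L(\rho)}$.
>
> (b) Every coherent $\rho\ne\mathbb E$ satisfies $\rho\ge e_b$ for some $b>1$.

*Proof.* (a) Expectiles were treated in Section III. Conversely, let $\rho$ be mixture-quasiconvex and $L=L(\rho)$. Lemma 2, applied to point masses, gives $\rho(Z)\le e_L(Z)$ for simple positive $Z$. Translation and continuity extend this to $\mathcal L_1$. In particular $\rho(Z)\le0$ for $Z\le0$, so $\rho$ is coherent.

Now let $Z$ be bounded with $\rho(Z)\le0$ and $\Pr(Z>0)>0$. By translation, mixture-quasiconvexity holds for bounded laws on $\mathbb R$. Hence $t\,\mathrm{law}(Z)+(1-t)\delta_0$ has nonpositive risk. Apply (7) to this law, divide by $t$, and let $t\downarrow0$. By (6), we obtain $L\,\mathbb EZ_+\le\mathbb EZ_-$, that is, $e_L(Z)\le0$. This conclusion is trivial when $Z\le0$. Translation and continuity give $e_L\le\rho$.

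(b) The envelope contains a nonconstant density. The integral of its decreasing rearrangement over $[0,s]$ is a concave minorant of $h$. It equals $0$ at $0$ and $1$ at $1$, and exceeds $1/2$ at $1/2$. Hence $h(s)\ge s+\delta s(1-s)$ for some $\delta>0$, which implies
$$\frac{h(s)}s\ge(1+\delta)\frac{1-h(s)}{1-s}.$$
By (7), $\rho(Z)\le0$ implies $(1+\delta)\mathbb EZ_+\le\mathbb EZ_-$. Here the case $s=0$ is trivial and $s=1$ is impossible. Translation gives $\rho\ge e_{1+\delta}$. ∎

An expectile has $h(s)=\beta s/(1+(\beta-1)s)$. For $\mathrm{CVaR}_\alpha$ with $\alpha<1$, we have $h(s)=\min\{1,s/\alpha\}$. For the MAD risk $\mathbb EZ+k\,\mathbb E|Z-\mathbb EZ|$ with $k>0$, we have $h(s)=s+2ks(1-s)$. Neither is an expectile, so Theorem 2 applies to both.

From here on, all outer risks are coherent. Fix $\xi\in(0,1/2]$. Call an instance *normalized* if it has margin $\xi$ and all $Z_i^f$ take values in $[0,1]$. Let
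$$\mathsf G(r)=\sup\{\mathsf P^*-\mathsf D_r:\text{normalized instances}\}.$$
The next result shows that the rate $1/r$ of Theorem 1 cannot be improved as soon as one risk differs from the expectation.

> **Theorem 3.** Suppose that $\rho_0\ge e_{b_0}$ and $\rho_1\ge e_{b_1}$, with $b=b_0b_1>1$. By Proposition 1, such parameters exist unless $\rho_0=\rho_1=\mathbb E$.
>
> (a) $\displaystyle\liminf_{r\to\infty}r\,\mathsf G(r)\ge\frac{(b-1)^2}{8\xi^2}$.
>
> (b) There are continuously differentiable losses on the action set $[0,1]$ such that, for almost every level $c_1\in(0,1)$, we have $\mathsf D_r<\mathsf P^*$ for all $r$.

*Proof.* Let $\lambda>0$, and let $\phi:[0,\bar z]\to[0,1]$ have all its difference quotients in $[-b\lambda,-\lambda]$. Take the action set $[0,\bar z]$ and the losses $\ell_0=\phi(z)$ and $\ell_1=z$. We claim that the optimal value at each level $c\in[0,\bar z]$ is exactly $\phi(c)$.

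The policy $f\equiv c$ attains this value. If $f$ is feasible, then $e_{b_1}(f)\le c$, so $b_1\mathbb E(f-c)_+\le\mathbb E(f-c)_-$. For $V=(f-c)_--b(f-c)_+$, this says that $\mathbb E\kappa_{b_0}(V)\ge0$. Hence $\rho_0(V)\ge e_{b_0}(V)\ge0$. Since $\phi(f)\ge\phi(c)+\lambda V$, coherence gives $R_0(f)\ge\phi(c)$, proving the claim.

(a) For $t\in(0,\xi]$, take
$$\bar z=\xi+t,\qquad c=\xi,\qquad\lambda=\frac1{\xi+bt},\qquad\phi(z)=\lambda\big(bt-\kappa_b(z-\xi)\big).$$
This instance is normalized. Applying (3) at the levels $\xi\pm s$, for $0<s\le t$, gives
$$\mathsf P^*-\mathsf D_r\ge\frac{\lambda(b-1)s}{2}-\frac{rs^2}2.$$
For large $r$ we may choose $s=\lambda(b-1)/(2r)$, obtaining the bound $\lambda^2(b-1)^2/(8r)$. Now let $t\downarrow0$.

(b) Let $(B_t)$ be a Brownian motion and fix $c\in(0,1)$. For small $t$, the process $B_{c+t}-B_{c-t}$ is a multiple of a Brownian motion. The variables
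$$s^{-3/2}\int_0^s(B_{c+t}-B_{c-t})\,dt$$
therefore share one nondegenerate Gaussian law for all small $s$. By Fatou's lemma and Blumenthal's zero–one law, almost surely they are below $-1$ along a sequence $s\downarrow0$. By Fubini's theorem, we may fix a continuous path with this property for almost every $c$.

Take $\bar z=1$, $\lambda=1/b$, $\phi(0)=1$ and $\phi'(z)=-\lambda(1+b)/2+\varepsilon B_z$. Choose $\varepsilon>0$ small enough for the slope condition to hold. At almost every level, (3) gives
$$\mathsf P^*-\mathsf D_r\ge\frac{\varepsilon s^{3/2}-rs^2}{2}$$
along a sequence $s\downarrow0$. The right side is eventually positive. ∎

In particular, suppose that the objective is an expectation and the constraints are expectiles with largest parameter $\beta$. Theorems 1(b) and 3(a) then match exactly:
$$\lim_{r\to\infty}r\,\mathsf G(r)=\frac{(\beta-1)^2}{8\xi^2}.$$

It remains to treat a single constraint. Here a policy can switch to $f_s$ only where doing so helps, because no second constraint restricts the choice of region. The relevant quantity is the least weight that the envelope of $\rho_1$ can give to an event $A$ of probability $\theta$:
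$$w(\theta)=-\rho_1(-1_A)=\min_{\zeta\in\mathbb A}\mathbb E[\zeta1_A].$$
The function $w$ is continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$. Put $w^{-1}(u)=\max\{\theta\in[0,1]:w(\theta)\le u\}$.

> **Theorem 4.** Let $m=1$, and let $\omega(u)$ be the supremum of $v(0)-v(u)$ over normalized instances. Then
> $$w^{-1}(u)\le\omega(u)\le\frac{2L_0L_1}{\xi}\,w^{-1}\!\Big(\frac{2u}\xi\Big),\tag{8}$$
> where the lower bound holds for $0<u<1/2$ and the upper bound for all $u>0$. Moreover:
>
> (a) If $w^{-1}(0)>0$, some normalized instance has irreducible gap at least $w^{-1}(0)$. Otherwise, $\mathsf G(r)\to0$.
>
> (b) If $w(\theta)=\Theta(\theta^a)$ as $\theta\downarrow0$ for some $a\ge1$, and $\rho_0,\rho_1$ are not both expectations, then $\mathsf G(r)=\Theta(r^{-1/(2a-1)})$.

*Proof.* For the upper bound in (8), let $c_1<R_1(f)\le c_1+u$, and put $T=\{Z_1^f-Z_1^{f_s}>\xi/2\}$. Since $Z_1^f\le Z_1^{f_s}+\xi/2+1_T$, coherence gives $P_1(T)\ge\xi/(2L_1)$.

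If $w^{-1}(2u/\xi)\ge\xi/(2L_1)$, the asserted bound is at least one and there is nothing to prove. Otherwise, take $\theta$ with $w^{-1}(2u/\xi)<\theta\le\xi/(2L_1)$. Lyapunov's theorem gives a set $A\subseteq T$ with
$$P_1(A)=\theta,\qquad P_0(A)=\theta\,\frac{P_0(T)}{P_1(T)}\le\frac{2L_1\theta}{\xi}.$$
Replace $f$ by $f_s$ on $A$. The new constraint risk is at most
$$\rho_1\Big(Z_1^f-\frac\xi21_A\Big)\le c_1+u-\frac\xi2w(\theta)<c_1,$$
and the objective increases by at most $L_0P_0(A)$. Letting $\theta\downarrow w^{-1}(2u/\xi)$ proves the upper bound.

For the lower bound, take $c_1=\xi$ and two actions, with losses $(\ell_0,\ell_1)$ equal to $(0,\xi+u)$ and $(1,0)$. A policy that uses the second action on a set of probability $\theta$ has
$$\theta\le R_0\le L_0\theta,\qquad R_1=(\xi+u)(1-w(\theta)).\tag{9}$$
Feasibility requires $w(\theta)\ge u/(\xi+u)>u$. Hence $v(0)\ge w^{-1}(u)$, whereas $v(u)=0$.

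(a) Suppose that $w^{-1}(0)>0$. Replace the first action above by a family of actions $z\in(0,1/2]$ with losses $(0,\xi+z)$. Then $v(u)=0$ for every $u>0$, so $\mathsf D(\psi)\le0$ for every coupling.

Let $f$ use the action with losses $(1,0)$ on a set $A$ of probability at most $w^{-1}(0)$. Some density $\zeta\in\mathbb A$ vanishes on $A$, so
$$R_1(f)\ge\xi+\mathbb E[\zeta f1_{A^c}]>\xi.$$
Such a policy is infeasible, and therefore $\mathsf P^*\ge w^{-1}(0)$.

For the other assertion, choosing the multiplier zero gives
$$\mathsf G(r)\le\sup_{u>0}\{\omega(u)-ru^2/2\}.\tag{10}$$
If $w^{-1}(0)=0$, then (8) shows that $\omega(u)\to0$ as $u\downarrow0$. Since $\omega\le1$, the right side of (10) tends to zero.

(b) By (8), $\omega(u)=O(u^{1/a})$, so (10) gives the upper bound. For $a=1$, the lower bound is Theorem 3(a).

For $a>1$, use the two-action instance (9). It has $\mathsf P^*\ge C_1u^{1/a}$ and $v(u)=0$. For $k>0$ with $ku\le\xi$, choosing $\theta$ with $w(\theta)=(k+1)u/(\xi+u)$ shows that $v(-ku)\le C_2((k+1)u)^{1/a}$. The positive constants $C_1,C_2$ do not depend on $k$ or $u$. By (3),
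$$\mathsf D_r\le C_2(k+1)^{1/a-1}u^{1/a}+\frac r2ku^2.$$
Fix $k$ so large that the first term is at most $C_1u^{1/a}/4$. Then choose $u$ with $u^{2-1/a}=C_1/(2rk)$, which is admissible for large $r$. The gap is at least $C_1u^{1/a}/2$, a constant multiple of $r^{-1/(2a-1)}$. ∎

**Remark 3.** The penalty weight in Theorem 1(a) is also optimal. For $\rho_1=e_\beta$, feasibility in (9) means $\theta\ge\beta u/(\xi+\beta u)$. By (6), these instances satisfy $(v(0)-v(u))/u\to L_0\beta/\xi$ as $u\downarrow0$. No smaller weight is exact on all normalized instances.

The table below gives the worst-case behavior for several choices of $\rho_1$, when the objective and any further constraints are expectations. Rates refer to $\mathsf G(r)$.

| Constraint risk $\rho_1$ | $w(\theta)$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| Expectation | $\theta$ | no gap | no gap |
| Expectile, $\beta>1$ | $\theta/(\theta+\beta(1-\theta))$ | $\Theta(1/r)$ | $\Theta(1/r)$ |
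| MAD, $0<k<1/2$ | $\theta-2k\theta(1-\theta)$ | $\Theta(1/r)$ | irreducible gap |
| MAD, $k=1/2$ | $\theta^2$ | $\Theta(r^{-1/3})$ | irreducible gap |
| Expected maximum of $n\ge2$ independent copies | $\theta^n$ | $\Theta(r^{-1/(2n-1)})$ | irreducible gap |
| $\mathrm{CVaR}_\alpha$, $\alpha<1$ | $(\theta-1+\alpha)_+/\alpha$ | irreducible gap $\ge1-\alpha$ | irreducible gap |

For comparison, [1, Theorem 3] asserts a zero Lagrangian gap in every entry. The counterexample of [2] refutes this for the ordinary Lagrangian in the last row. The results above cover all couplings and all law-invariant coherent risks on $\mathcal L_1$. They do not conflict with the revised positive theorems of [2], which concern a different model.

## V. Conclusion

We determined when nonatomicity, decomposability and Slater's condition suffice for exact duality in the two-step model of [1] with law-invariant outer risks. With at least two constraints, they suffice precisely when the constraint risks are mixture-quasiconvex, which for coherent risks means expectiles. For every other choice, some instance has a gap that no coupling closes. With one coherent constraint, the gap can always be closed precisely when no density in the envelope vanishes on an event of positive probability. We have not classified risks that lack law invariance, nor single constraints whose risk is neither coherent nor mixture-quasiconvex.
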